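\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Bloc}{B_{\mathrm{loc}}}
\newcommand{\bth}[1]{\bar\theta^{(#1)}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Why does Local SGD Follow the Slow SDE?\\ A One-Round Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

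\begin{document}
\maketitle

\begin{abstract}
In Local SGD, several workers run SGD separately and average their models at the end of each round. \citet{gu2023} proved that, near a manifold of minimizers, this algorithm follows a Stochastic Differential Equation, the Slow SDE, for $\cO(\eta^{-2})$ steps with weak error $\tilde\cO(\eta^{1/4})$, where $\eta$ is the learning rate. Their proof solves coupled moment recursions over long blocks of rounds. This paper gives a short proof that computes a single round. It consists of (i) a formula for the generator of the Slow SDE as a difference of two terms, (ii) an expansion of one round in which the first term comes from a single worker and the second is the Jensen gap of averaging, and (iii) a telescoping sum. With the same assumptions, initialization and test functions, the error bound improves to $\cO(\eta^{1/2})$.
\end{abstract}

\section{Introduction}

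Communication is a major cost of training a model on many machines. \emph{Local SGD} reduces it by letting each of $K$ workers take $H$ steps of Stochastic Gradient Descent (SGD) before the workers average their parameters. The local steps also affect which minimizer is found, and they can improve test accuracy \citep{lin2020}.

To explain this effect, \citet{gu2023} studied the regime in which the learning rate $\eta$ is small and $\eta H$ is constant. The iterate first approaches a manifold $\Gamma$ of minimizers, and gradient noise then moves it along $\Gamma$ over $\cO(\eta^{-2})$ steps. Their main theorem (Theorem 3.2 there) describes this motion by a \emph{Slow SDE}, up to a weak error of $\tilde\cO(\eta^{1/4})$. The equation has one more drift term than the one that \citet{li2022} obtained for SGD.

The proof of this theorem is long. The later analyses of Slow SDEs that we know of either build on the same method or prove convergence without a rate (see Appendix~\ref{app:related}). This leads to our question: \emph{Can the Slow SDE, with its extra drift and an error bound, be read off from a single round of Local SGD?}

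\paragraph{Our Contributions.} We show that it can.
\begin{enumerate}
\item We give a short proof of the main theorem of \citet{gu2023}. It uses none of their lemmas and no limit theorem for fast--slow systems. Apart from calculus, It\^o's formula and Gr\"onwall's inequality, it relies on three textbook facts, stated in Appendix~\ref{app:facts}.
\item The same proof improves the error from $\tilde\cO(\eta^{1/4})$ to $\cO(\eta^{1/2})$ (Theorem~\ref{thm:main}).
\item In Section~\ref{sec:interp}, we explain the extra drift: each worker drifts $K$ times faster than parallel SGD, and averaging takes back an amount determined by the covariance of the workers' endpoints.
\end{enumerate}

\section{The Slow SDE from a Single Round}

In this section, we first recall what makes the original analysis long. We then state the theorem and describe the idea of the new proof.

\paragraph{Notations.}
Let $\ell(\theta;\xi)$ be the loss of the parameter $\theta\in\R^d$ on a random sample $\xi$. Put $\cL(\theta):=\E\,\ell(\theta;\xi)$ and $\Sigma(\theta):=\mathrm{Cov}(\nabla\ell(\theta;\xi))$. We write $|\cdot|$ for the Euclidean and operator norms, $\ip{\cdot}{\cdot}$ for the Euclidean and Frobenius inner products, and $v^{\otimes2}:=vv^\top$. For a map $\Phi:\R^d\to\R^d$, the Jacobian is $\partial\Phi$, and $\partial^2\Phi[M]$ is the vector with coordinates $\ip{\nabla^2\Phi_i}{M}$. We set $\nabla^3\cL[M]:=\partial^2(\nabla\cL)[M]$.

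\paragraph{Local SGD.}
There are $K$ workers with local batch size $\Bloc$, and $B:=K\Bloc$. One round maps the global iterate $\bth{s}$ to $\bth{s+1}$ by
\begin{equation}\label{eq:alg}
\theta_{k,0}=\bth{s},\qquad
\theta_{k,t+1}=\theta_{k,t}-\frac{\eta}{\Bloc}\sum_{i=1}^{\Bloc}\nabla\ell(\theta_{k,t};\xi_{k,t,i}),\qquad
\bth{s+1}=\frac1K\sum_{k=1}^K\theta_{k,H},
\end{equation}
where $0\le t<H$ and all samples, in all rounds, are independent copies of $\xi$.

\subsection{Difficulty of Tracking the Averaged Iterate}

The drift along $\Gamma$ is of order $\eta$ per round, while the iterate fluctuates by about $\sqrt\eta$. To extract the drift, \citet{gu2023} expand the iterates around a base point that is kept for a ``giant step'' of about $\eta^{-\beta}$ rounds. They must then follow the mean displacement of a worker, its second moment, its correlation with other workers, and its correlation with the past motion along $\Gamma$. These quantities satisfy coupled recursions within and across rounds, which are solved separately on the tangent and normal blocks. The resulting error is $\tilde\cO(\eta^{1/2-\beta}+\eta^{\beta})$. The initial approach to $\Gamma$ has an analysis of its own.

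\subsection{The Approximation Theorem}

The assumptions and definitions below are those of \citet{gu2023}. As usual, a submanifold has no boundary.

\begin{assumption}\label{a:smooth}
$\cL$ and $\Sigma^{1/2}$ are of class $\cC^\infty$, and $|\nabla\ell(\theta;\xi)|\le G$ for some constant $G$ and all $\theta,\xi$.
\end{assumption}

\begin{assumption}\label{a:manifold}
$\Gamma\subset\R^d$ is a $\cC^\infty$ submanifold of dimension $d-m$, it equals $\arg\min_U\cL$ for some open set $U\supset\Gamma$, and $\nabla^2\cL$ has rank $m$ at each of its points.
\end{assumption}

\begin{assumption}\label{a:compact}
The set $\Gamma$ is compact.
\end{assumption}

\begin{definition}[Gradient Flow Projection]
Let $\varphi_t$ be the flow of $\dot x=-\nabla\cL(x)$. If $\varphi_t(x)$ converges to a point of $\Gamma$ as $t\to\infty$, call that point $\Phi(x)$. Otherwise let $\Phi(x):=\theta_{\mathrm{null}}$, a fixed point outside $\Gamma$.
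\end{definition}

The map $\Phi$ is smooth near $\Gamma$, and on $\Gamma$ the matrix $P:=\partial\Phi$ is the orthogonal projection onto the tangent space (Lemma~\ref{lem:smooth}). At a point of $\Gamma$, put $\Sigma_\parallel:=P\Sigma P$ and $\Sigma_\Diamond:=\Sigma-\Sigma_\parallel$. In an orthonormal eigenbasis of $\nabla^2\cL$, with eigenvalues $\lambda_i$, define
\[
(\widehat\Sigma_\Diamond)_{ij}:=\frac{(\Sigma_\Diamond)_{ij}}{\lambda_i+\lambda_j},\qquad
\widehat\Psi_{ij}:=\psi\big(\eta H(\lambda_i+\lambda_j)\big)\,(\widehat\Sigma_\Diamond)_{ij},\qquad
\psi(u):=\frac{e^{-u}-1+u}{u}.
\]
Here $\psi(0):=0$, and entries with $\lambda_i=\lambda_j=0$ are set to zero.

\begin{definition}[Slow SDE for Local SGD]
The Slow SDE is the following equation for a $\Gamma$-valued process:
\begin{equation}\label{eq:sde}
\dd\zeta=P_\zeta\Big(
\underbrace{\tfrac1{\sqrt B}\Sigma_\parallel^{1/2}\,\dd W_t}_{\text{diffusion}}\;
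\underbrace{-\,\tfrac1{2B}\nabla^3\cL[\widehat\Sigma_\Diamond]\,\dd t}_{\text{drift-I}}\;
\underbrace{-\,\tfrac{K-1}{2B}\nabla^3\cL[\widehat\Psi]\,\dd t}_{\text{drift-II}}\Big).
\end{equation}
Here $W$ is a standard Brownian motion, all coefficients are evaluated at $\zeta(t)$, and
\[
P_\zeta(\sigma\,\dd W_t+b\,\dd t):=\partial\Phi\,\sigma\,\dd W_t+\big(\partial\Phi\,b+\tfrac12\partial^2\Phi[\sigma\sigma^\top]\big)\dd t .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:compact} hold. Fix $\alpha,T>0$, a function $g\in\cC^3(\R^d)$, and an initial point with $\Phi(\bth0)\in\Gamma$. Run Local SGD with $H=\alpha/\eta$, and let $\zeta$ solve \eqref{eq:sde} with $\zeta(0)=\Phi(\bth0)$. Then, for a constant $C$ independent of $\eta$,
\[
\max_{0\le s\le T/(H\eta^2)}\Big|\E\,g\big(\Phi(\bth s)\big)-\E\,g\big(\zeta(sH\eta^2)\big)\Big|\le C\sqrt\eta .
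\]
\end{theorem}

\begin{remark}
This is Theorem 3.2 of \citet{gu2023} with $C\sqrt\eta$ in place of $\tilde\cO(\eta^{1/4})$. As there, the initial point may be far from $\Gamma$, and $\Sigma$ may be degenerate.
\end{remark}

\paragraph{Technical Contribution.}
Let $f$ be a test function on $\Gamma$, and let $F=f\circ\Phi$. We apply $F$ to each worker \emph{before} averaging. For a round that starts at $x$ and ends at $\bar\theta$,
\begin{equation}\label{eq:split}
F(\bar\theta)-F(x)=
\underbrace{\frac1K\sum_{k}\big(F(\theta_{k,H})-F(x)\big)}_{\text{(a) local progress}}
\;-\;\underbrace{\Big(\frac1K\sum_{k}F(\theta_{k,H})-F(\bar\theta)\Big)}_{\text{(b) Jensen gap}} .
\end{equation}
Neither part has a first-order term in expectation. In (a), this is because $F$ is constant along the gradient flow, a cancellation that goes back to \citet{kat1991}. In (b), it is because the deviations from the average sum to zero. The mean displacement of a worker is therefore never needed, and the only moment to compute is the covariance of one worker in one round. To leading order, both parts depend on $x$ only through $\Phi(x)$, so no moments are carried between rounds. The proof is outlined in Appendix~\ref{app:outline} and given in full in Appendix~\ref{app:details}.

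\subsection{Interpretation of the Two Terms}\label{sec:interp}

On $\Gamma$, write $A:=\nabla^2\cL$ and define
\begin{equation}\label{eq:Q}
Q:=\frac1\alpha\int_0^\alpha e^{-tA}\,\Sigma\,e^{-tA}\,\dd t .
\end{equation}
To leading order, the endpoint of a worker has covariance $H\eta^2Q/\Bloc$. Lemma~\ref{lem:gen} shows that the generator of the Slow SDE is
\begin{equation}\label{eq:gen}
\cA f=\frac1{2\Bloc}\ip{\nabla^2(f\circ\Phi)}{\Sigma}-\frac{K-1}{2B}\ip{\nabla^2(f\circ\Phi)}{Q},
\end{equation}
and its two terms match the two parts of \eqref{eq:split}. The first is the generator for SGD with batch size $\Bloc$, which is $K$ times the generator for parallel SGD with batch size $B$. The second is what averaging takes back.

As $\alpha\to0$, we have $Q\to\Sigma$, so averaging cancels the whole factor $K$. As $\alpha\to\infty$, we have $Q\to\Sigma_\parallel$. In this case, noise in the normal directions has relaxed before the workers meet, and averaging cannot undo the drift that it caused. This recovers the two limits discussed by \citet{gu2023}.

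\section{Conclusions}

We have proved the Slow SDE approximation for Local SGD by splitting one round into local progress and a Jensen gap. This removes the giant steps, the coupled moment recursions and the separate approach phase, and it gives the error bound $\cO(\sqrt\eta)$. As in the original theorem, $\alpha$ is fixed and the constant depends on it. We do not claim that the exponent $1/2$ is optimal.

\appendix

\section{Additional Related Works}\label{app:related}

\paragraph{Slow SDEs without a rate.}
\citet{kat1991} proved a general limit theorem for processes forced onto a manifold by a large drift. \citet{li2022} applied it to SGD, and computed $\partial\Phi$ and $\partial^2\Phi$ on $\Gamma$ by differentiating $\partial\Phi\,\nabla\cL=0$. Our identity \eqref{eq:lyap} is a scalar form of their computation. This approach has since been used for momentum \citep{wang2023}, noise injection \citep{shalova2024} and Adam \citep{zhang2026}.

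\paragraph{Slow SDEs with a rate.}
The closest work is \citet{gu2023}, to whom the equation \eqref{eq:sde} and its approximation theorem are due. \citet{li2025} use blockwise moment estimates to treat Adam. \citet{gu2024} treat $H\sim\eta^{-2}$ and quote the $\tilde\cO(\eta^{1/4})$ bound for $H\sim\eta^{-1}$. They explain the larger drift informally by the smaller batch of each worker, which corresponds to part (a) of \eqref{eq:split}.

\paragraph{Other ingredients.}
Summing local errors along the semigroup of the limit is the classical method of weak error analysis \citep{talay1990,li2019}. \citet{gu2023} use it too, and they also combine concentration with the decay of the loss, as we do in Appendix~\ref{app:stability}. \citet{zhu2023} expand gradients around the average of the workers to study decentralized SGD. \citet{dim2026} compute the covariance of the workers' disagreement in Local SGD under a frozen-Hessian approximation. We are not aware of an earlier derivation of \eqref{eq:sde} from \eqref{eq:split}.

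\section{Proof Outline of the Main Theorem}\label{app:outline}

One round corresponds to a time $h:=H\eta^2=\alpha\eta$ of the Slow SDE. In Appendix~\ref{app:flow}, we find a compact set $D$ that contains both $\Gamma$ and the initial point and that the gradient flow maps into its own interior. In Appendix~\ref{app:gen}, we derive \eqref{eq:gen}. In Appendix~\ref{app:stability}, we show that the global iterates are very unlikely to leave $D$, and that their expected excess loss after $s$ rounds is $\cO(q^s+\eta)$ for some $q<1$.

The main step is in Appendix~\ref{app:round}: one round from any point of $D$ agrees with $h\cA$, with an error controlled by the excess loss at that point. Round $s$ therefore contributes an error $\cO(\eta q^{s/2}+\eta^{3/2})$. In Appendix~\ref{app:final}, we sum these errors over $\cO(1/\eta)$ rounds.

\section{Proof Details of the Main Theorem}\label{app:details}

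\subsection{Additional Notations and Standard Facts}\label{app:facts}

We subtract a constant so that $\cL=0$ on $\Gamma$. We may assume $\eta\le1$, because $g\circ\Phi$ is bounded. The positive constants $C,c$ and those hidden in $\cO(\cdot)$ may depend on the data fixed in Theorem~\ref{thm:main}. They never depend on $\eta$, the step, the round, or the point at which a round starts. We write $a\asymp b$ if $ca\le b\le Ca$. Since $\nabla\cL$ is smooth and bounded, $\varphi_t$ is a diffeomorphism of $\R^d$ for every $t\in\R$. Let $\Omega:=\Phi^{-1}(\Gamma)$.

\begin{fact}[Maximal Azuma--Hoeffding inequality]\label{f:azuma}
If $M_t$ is a real martingale with $M_0=0$ and increments bounded by $b$, then $\PP(\max_{t\le H}|M_t|\ge u)\le2e^{-u^2/(2Hb^2)}$ for all $u\ge0$.
\end{fact}

\begin{fact}[Interpolation; \citealp{nirenberg1959}]\label{f:interp}
For a closed ball $E$ and $k\ge1$, every smooth $v$ satisfies $\|v\|_{\cC^k(E)}^2\le C_{k,E}\|v\|_{\cC^0(E)}\|v\|_{\cC^{2k}(E)}$.
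\end{fact}

\begin{fact}[Diffusions on a compact manifold]\label{f:diff}
Let $\cA=V_0+\frac12\sum_{j=1}^dV_j^2$ for smooth vector fields $V_0,\dots,V_d$ on a compact manifold $\Gamma$. From each $p\in\Gamma$ there starts a continuous $\Gamma$-valued process $\zeta$, unique in law, such that $f(\zeta(t))-\int_0^t\cA f(\zeta(u))\,\dd u$ is a martingale for every $f\in\cC^3(\Gamma)$. The operators $S_tf(p):=\E_pf(\zeta(t))$ form a semigroup, and $\sup_{t\le T}\|S_tf\|_{\cC^3}\le C_T\|f\|_{\cC^3}$.
\end{fact}

For existence and uniqueness in Fact~\ref{f:diff}, see \citet[Sections 1.2--1.3]{hsu2002}. The $\cC^3$ bound comes from differentiating under the expectation, since the derivatives of the stochastic flow have moments of all orders \citep[Section 4.6]{kunita1990}. No ellipticity is required.

\subsection{Preliminary Lemmas for the Gradient Flow}\label{app:flow}

\begin{lemma}[A trapping region]\label{lem:trap}
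The set $\Omega$ is open. There is a compact set $D\subset\Omega$, containing $\Gamma$ and $\bth0$, such that $\varphi_t(D)\subset\inte D$ for all $t>0$. Moreover, for some $\mu>0$ and all $x\in D$, $t\ge0$,
\begin{equation}\label{eq:flow}
|\nabla\cL(x)|^2\le C\cL(x),\qquad
\cL(\varphi_t(x))\le e^{-2\mu t}\cL(x),\qquad
|\varphi_t(x)-\Phi(x)|\le Ce^{-\mu t}\sqrt{\cL(x)} .
\end{equation}
\end{lemma}

\begin{proof}
On $\Gamma$ we have $\nabla\cL=0$ and $\nabla^2\cL\succeq0$. So the kernel of the Hessian contains the tangent space, and equals it by the rank assumption. Taylor expansion at the nearest point of $\Gamma$, together with compactness, gives $\cL\asymp\dist(\cdot,\Gamma)^2\asymp|\nabla\cL|^2$ on a tube $\{\dist(\cdot,\Gamma)\le r\}$.

Choose $a>0$ below the minimum of $\cL$ on $\{\dist(\cdot,\Gamma)=r\}$, and let $N$ be the part of the tube where $\cL\le a$. It is a compact neighborhood of $\Gamma$. Since $\cL$ decreases strictly along nonconstant trajectories, $\varphi_t(N)\subset\inte N$ for $t>0$. Along a trajectory in $N$ we have $\frac{\dd}{\dd t}\cL=-|\nabla\cL|^2\le-2\mu\cL$, so its speed is at most $Ce^{-\mu t}\sqrt{\cL(x)}$. It therefore converges to a point of $\Gamma$, and \eqref{eq:flow} holds on $N$. Hence $\Omega$ is the set of points whose trajectory enters $\inte N$, which is open.

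Take $t_0\ge0$ with $\varphi_{t_0}(\bth0)\in N$, and set $D:=\varphi_{-t_0}(N)\supset N$. This set is compact, lies in $\Omega$, and satisfies $\varphi_t(D)\subset\inte D$ for $t>0$. On the compact set $D\setminus\inte N$, both $\cL$ and $|\nabla\cL|$ are positive, because trajectories from there are nonconstant and converge to $\Gamma$. Thus $\cL\asymp|\nabla\cL|^2$ on $D$, and the argument above gives \eqref{eq:flow} on $D$ with new constants.
\end{proof}

The next lemma is known \citep{falconer1983,li2022}, and it is needed even to write down \eqref{eq:sde}. We include a proof by a standard interpolation argument.

\begin{lemma}[Smoothness of $\Phi$]\label{lem:smooth}
On $\Omega$, the map $\Phi$ is $\cC^\infty$ and $\partial\Phi\,\nabla\cL=0$. On $\Gamma$, $\partial\Phi$ is the orthogonal projection onto the tangent space $\ker\nabla^2\cL$.
\end{lemma}

\begin{proof}
For $x\in D$, \eqref{eq:flow} gives $\nabla^2\cL(\varphi_t(x))\succeq-Ce^{-\mu t}I$. By Gr\"onwall's inequality, every solution of $\dot y=-\nabla^2\cL(\varphi_t(x))y+w$ satisfies $|y(t)|\le C(|y(0)|+\int_0^t|w|)$. Each $x$-derivative of $\varphi_t$ of order $k\ge1$ solves such an equation, where $w$ is a polynomial with bounded coefficients in the derivatives of orders $1,\dots,k-1$. By induction, each of them grows at most polynomially in $t$, uniformly on $D$.

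The same then holds for the derivatives of $v_t:=\nabla\cL\circ\varphi_t$, while $|v_t|\le Ce^{-\mu t}$. By Fact~\ref{f:interp}, every $\cC^k$ norm of $v_t$ on a ball in $D$ decays exponentially. So $\Phi=\mathrm{id}-\int_0^\infty v_t\,\dd t$ is smooth on $\inte D$. The identity $\Phi=\Phi\circ\varphi_t$ extends smoothness to $\Omega$, and its $t$-derivative gives $\partial\Phi\,\nabla\cL=0$.

Differentiating the last identity at a point of $\Gamma$ gives $\partial\Phi\,\nabla^2\cL=0$, so $\partial\Phi$ vanishes on the normal space. It is the identity on the tangent space because $\Phi$ fixes $\Gamma$ pointwise.
\end{proof}

\subsection{The Generator of the Slow SDE}\label{app:gen}

\begin{lemma}\label{lem:gen}
The generator of \eqref{eq:sde} is the operator $\cA$ in \eqref{eq:gen}, and Fact~\ref{f:diff} applies to it. For $f\in\cC^3(\Gamma)$,
\begin{equation}\label{eq:sdestep}
\sup_\Gamma|S_hf-f-h\cA f|\le Ch^{3/2}\|f\|_{\cC^3}.
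\end{equation}
\end{lemma}

\begin{proof}
Let $F=f\circ\Phi$. If $\dd\zeta=P_\zeta(\sigma\,\dd W_t+b\,\dd t)$, then by It\^o's formula and the chain rule, the drift of $f(\zeta)=F(\zeta)$ is $\ip{\nabla(F\circ\Phi)}{b}+\frac12\ip{\nabla^2(F\circ\Phi)}{\sigma\sigma^\top}$. Since $F\circ\Phi=F$, the generator of \eqref{eq:sde} sends $f$ to
\begin{equation}\label{eq:raw}
\frac1{2B}\ip{\nabla^2F}{\Sigma_\parallel}-\frac1{2B}\ip{\nabla F}{\nabla^3\cL[\widehat\Sigma_\Diamond+(K-1)\widehat\Psi]} .
\end{equation}
Differentiate $\ip{\nabla F}{\nabla\cL}=0$ twice at a point of $\Gamma$, where $\nabla\cL=0$ and $\nabla^2\cL=A$. For every matrix $M$, this gives
\begin{equation}\label{eq:lyap}
-\ip{\nabla F}{\nabla^3\cL[M]}=\ip{\nabla^2F}{AM+MA}.
\end{equation}
In the eigenbasis of $A$, the map $M\mapsto AM+MA$ multiplies entry $(i,j)$ by $\lambda_i+\lambda_j$, and \eqref{eq:Q} reads $Q_{ij}=\big(1-\psi(\alpha(\lambda_i+\lambda_j))\big)\Sigma_{ij}$. Also, $(\Sigma_\Diamond)_{ij}$ equals $\Sigma_{ij}$ if $\lambda_i+\lambda_j>0$ and is zero otherwise. So the map sends $\widehat\Sigma_\Diamond$ to $\Sigma_\Diamond$ and $\widehat\Psi$ to $\Sigma-Q$. Hence \eqref{eq:raw} equals $\frac1{2B}\ip{\nabla^2F}{K\Sigma-(K-1)Q}$, which is \eqref{eq:gen}.

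By \eqref{eq:Q} and \eqref{eq:gen}, $\cA$ is a differential operator on $\Gamma$ with smooth coefficients, and $\cA1=0$. Since $PQP=\Sigma_\parallel$, its second-order coefficient is $\Sigma_\parallel/(2B)$. The same is true of $\frac12\sum_jV_j^2$, where the smooth tangent fields $V_j$ are the columns of $B^{-1/2}P\Sigma^{1/2}$. The difference of the two operators is thus a smooth vector field $V_0$. So Fact~\ref{f:diff} applies, and every solution of \eqref{eq:sde} has the law described there.

Finally, the martingale property for the function $|\cdot-p|^2$ gives $\E_p|\zeta(t)-p|^2\le Ct$. The function $\cA f$ is Lipschitz with constant $C\|f\|_{\cC^3}$. Now \eqref{eq:sdestep} follows from
\[
S_hf(p)-f(p)-h\cA f(p)=\int_0^h\E_p\big[\cA f(\zeta(t))-\cA f(p)\big]\dd t .\qedhere
\]
\end{proof}

\subsection{Iterates Staying in the Trapping Region}\label{app:stability}

Consider one round \eqref{eq:alg} that starts at a point $x\in D$ and ends at $\bar\theta$. Write its steps as
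\[
\theta_{k,t+1}=\theta_{k,t}-\eta\nabla\cL(\theta_{k,t})-\eta z_{k,t}.
\]
Given the past, the noises $z_{1,t},\dots,z_{K,t}$ are independent, centered and bounded by $2G$, with covariances $\Sigma(\theta_{k,t})/\Bloc$. During the round, the workers stay within distance $\alpha G$ of $D$. All points considered below therefore lie in one fixed ball, on which each derivative of $\cL$ and $\Sigma$ is bounded. Define
\[
R:=\max_{k\le K,\;t\le H}|\theta_{k,t}-\varphi_{t\eta}(x)|,\qquad\text{so that}\qquad|\bar\theta-\varphi_\alpha(x)|\le R .
\]

\begin{lemma}[Workers follow the flow]\label{lem:R}
For all $u\ge0$, $\PP(R\ge u\sqrt\eta)\le Ce^{-cu^2}$. In particular, $\E R^j\le C\eta^{j/2}$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
The flow satisfies $\varphi_{(t+1)\eta}(x)=\varphi_{t\eta}(x)-\eta\nabla\cL(\varphi_{t\eta}(x))+\cO(\eta^2)$. Subtract this from the update of worker $k$ and sum over the steps. With $e_t:=|\theta_{k,t}-\varphi_{t\eta}(x)|$ and $M_{k,t}:=\sum_{j<t}z_{k,j}$, we get $e_t\le C\eta\sum_{j<t}e_j+\eta|M_{k,t}|+C\eta$. Since $\eta H=\alpha$, Gr\"onwall's inequality gives $R\le C\eta(1+\max_{k,t}|M_{k,t}|)$. Now apply Fact~\ref{f:azuma} to each coordinate of each $M_{k,t}$.
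\end{proof}

Let $\tau:=\inf\{s:\bth s\notin D\}$. The next lemma covers both the approach to $\Gamma$ and the time spent near it.

\begin{lemma}[Stability]\label{lem:stable}
We have $\PP(\tau\le T/h)\le Ce^{-c/\eta}$. There is also a constant $q\in(0,1)$ such that $\E[\cL(\bth s)\one_{s<\tau}]\le C(q^s+\eta)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
The compact set $\varphi_\alpha(D)$ is at a distance $\rho>0$ from the complement of $D$. A round from $D$ can end outside $D$ only if $R\ge\rho$. Lemma~\ref{lem:R} and a union bound over $T/h$ rounds give the first claim.

For the second, expand $\cL$ at $y:=\varphi_\alpha(x)$ and use \eqref{eq:flow} and Young's inequality:
\begin{equation}\label{eq:contract}
\cL(\bar\theta)\le\cL(y)+C\sqrt{\cL(y)}\,R+CR^2\le e^{\mu\alpha}\cL(y)+CR^2\le q\,\cL(x)+CR^2,\qquad q:=e^{-\mu\alpha}.
\end{equation}
So $a_s:=\E[\cL(\bth s)\one_{s<\tau}]$ satisfies $a_{s+1}\le qa_s+C\eta$, which gives the claim.
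\end{proof}

\subsection{Computing One Round}\label{app:round}

Fix a smooth function $\chi$ that has compact support in $\Omega$ and equals $1$ on a neighborhood of $D$. The \emph{lift} of $f\in\cC^3(\Gamma)$ is $F:=\chi\cdot(f\circ\Phi)$, extended by zero to $\R^d$. It satisfies $\|F\|_{\cC^3(\R^d)}\le C\|f\|_{\cC^3}$. On a fixed neighborhood of $D$, we have $F=f\circ\Phi$ and $\ip{\nabla F}{\nabla\cL}=0$.

\begin{lemma}[One round]\label{lem:round}
Let $\|f\|_{\cC^3}\le1$, and let $F$ be the lift of $f$. For a round that starts at $x\in D$,
\[
\E F(\bar\theta)=F(x)+h\,\cA f(\Phi(x))+\cO(\eta\varepsilon),\qquad\text{where }\varepsilon:=\sqrt{\cL(x)+\eta}.
\]
\end{lemma}

\begin{proof}
Let $p:=\Phi(x)$, $A:=\nabla^2\cL(p)$ and $Y:=\max_{k,t}|\theta_{k,t}-p|$. By \eqref{eq:flow}, $Y\le R+C\sqrt{\cL(x)}$. Lemma~\ref{lem:R} therefore gives
\begin{equation}\label{eq:Y}
\E Y\le C\varepsilon,\qquad\E[YR^2]\le C\eta\varepsilon .
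\end{equation}
Note also that $\eta\le\varepsilon$. We compute the expectations of the two parts of \eqref{eq:split}.

\medskip\noindent\textbf{Step 1: Local progress.}
Each step has length at most $\eta G$, so Taylor's formula gives
\begin{align*}
\E[F(\theta_{k,t+1})-F(\theta_{k,t})]
&=-\eta\,\E\big[\ip{\nabla F}{\nabla\cL}(\theta_{k,t})\big]\\
&\quad+\frac{\eta^2}2\,\E\big[\ip{\nabla^2F}{(\nabla\cL)^{\otimes2}+\Sigma/\Bloc}(\theta_{k,t})\big]+\cO(\eta^3).
\end{align*}
Since $\varphi_{t\eta}(x)\in D$, the first integrand vanishes unless $R$ exceeds a fixed positive constant. Its expectation is thus $\cO(e^{-c/\eta})$. The second integrand is a Lipschitz function of $\theta_{k,t}$, so evaluating it at $p$, where $\nabla\cL=0$, changes it by $\cO(Y)$. Summing over the $H$ steps and using \eqref{eq:Y},
\begin{equation}\label{eq:a}
\E[\text{(a)}]=\frac h{2\Bloc}\ip{\nabla^2F(p)}{\Sigma(p)}+\cO(\eta\varepsilon).
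\end{equation}
If $K=1$, then (b) is zero and the proof is complete. Assume $K\ge2$ from now on.

\medskip\noindent\textbf{Step 2: The Jensen gap.}
Expand each $F(\theta_{k,H})$ to second order at $\bar\theta$. The linear terms sum to zero. The segment from $\bar\theta$ to $\theta_{k,H}$ has length at most $2R$ and lies within distance $Y$ of $p$. Therefore
\[
\text{(b)}=\frac12\Big\langle\nabla^2F(p),\,\frac1K\sum_k(\theta_{k,H}-\bar\theta)^{\otimes2}\Big\rangle+\cO(YR^2).
\]
The endpoints $\theta_{k,H}$ are i.i.d., so their empirical covariance has mean $\frac{K-1}K\Lambda_H$, where $\Lambda_t:=\mathrm{Cov}(\theta_{1,t})$. By \eqref{eq:Y},
\begin{equation}\label{eq:b}
\E[\text{(b)}]=\frac{K-1}{2K}\ip{\nabla^2F(p)}{\Lambda_H}+\cO(\eta\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 3: The covariance.}
Let $\Delta_t:=\theta_{1,t}-\theta_{2,t}$. Then $\Lambda_t=\frac12\E\Delta_t^{\otimes2}$, $|\Delta_t|\le2R$, and
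\[
\Delta_{t+1}=(I-\eta A_t)\Delta_t-\eta(z_{1,t}-z_{2,t}),\qquad A_t:=\int_0^1\nabla^2\cL(\theta_{2,t}+u\Delta_t)\,\dd u .
\]
Take the second moment of this identity. The cross terms vanish, because the two noises are centered and independent given the past. Substitute $I-\eta A_t=e^{-\eta A}+\cO(\eta Y+\eta^2)$ and $\Sigma(\theta_{k,t})=\Sigma(p)+\cO(Y)$, and use \eqref{eq:Y} and $\E R^2\le C\eta$. We obtain
\[
\Lambda_{t+1}=e^{-\eta A}\Lambda_te^{-\eta A}+\frac{\eta^2}{\Bloc}\Sigma(p)+\cO(\eta^2\varepsilon).
\]
Since $\Lambda_0=0$ and $|e^{-\eta A}|\le1$, it follows that
\begin{equation}\label{eq:cov}
\Lambda_H=\frac{\eta^2}{\Bloc}\sum_{t<H}e^{-t\eta A}\Sigma(p)e^{-t\eta A}+\cO(\eta\varepsilon)=\frac h{\Bloc}Q(p)+\cO(\eta\varepsilon).
\end{equation}
The last step holds because $\eta$ times the sum is a Riemann sum for $\alpha Q(p)$, with error $\cO(\eta)$.

Insert \eqref{eq:cov} into \eqref{eq:b} and subtract the result from \eqref{eq:a}. By \eqref{eq:gen}, the main terms combine to $h\cA f(p)$.
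\end{proof}

\subsection{Summing over Rounds}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $n\le T/h$. For $0\le s\le n$, let $f_s:=S_{(n-s)h}(g|_\Gamma)$, let $F_s$ be its lift, and put $X_s:=F_s(\bth s)$. By Fact~\ref{f:diff}, $\|f_s\|_{\cC^3}\le C$ uniformly in $s$ and $n$. Since $f_s=S_hf_{s+1}$, \eqref{eq:sdestep} gives
\[
F_s(x)=F_{s+1}(x)+h\,\cA f_{s+1}(\Phi(x))+\cO(\eta^{3/2})\qquad\text{for }x\in D.
\]
Compare this with Lemma~\ref{lem:round}, applied to a constant multiple of $f_{s+1}$. On the event $\{s<\tau\}$,
\[
\big|\E[X_{s+1}-X_s\mid\bth0,\dots,\bth s]\big|\le C\eta\sqrt{\cL(\bth s)+\eta}.
\]
Now $X_{n\wedge\tau}-X_0=\sum_{s<n}\one_{s<\tau}(X_{s+1}-X_s)$. By Jensen's inequality, Lemma~\ref{lem:stable} and $n\le T/(\alpha\eta)$,
\[
|\E X_{n\wedge\tau}-X_0|\le C\eta\sum_{s<n}\big(q^{s/2}+\sqrt\eta\big)\le C\sqrt\eta .
\]
At one end, $X_0=S_{nh}g(\Phi(\bth0))=\E\,g(\zeta(nh))$. At the other, $X_{n\wedge\tau}=g(\Phi(\bth n))$ unless $\tau\le n$. That event has probability at most $Ce^{-c/\eta}$, and both random variables are bounded by $C$, since $\Phi$ takes values in the compact set $\Gamma\cup\{\theta_{\mathrm{null}}\}$. Hence
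\[
\big|\E\,g(\Phi(\bth n))-\E\,g(\zeta(nh))\big|\le C\sqrt\eta,
\]
with $C$ independent of $n$ and $\eta$.
\end{proof}

\begin{remark}[Closeness to the manifold]
The same estimates show that the iterate stays near its projection. Let $\delta$ be a fixed positive power of $\eta$, and let $\eta$ be small. By Lemmas~\ref{lem:R} and~\ref{lem:stable}, with probability at least $1-\delta$, we have $\tau>T/h$ and $R^2\le C\eta\log\frac1{\eta\delta}$ in every round up to $T/h$. Iterating \eqref{eq:contract} and using \eqref{eq:flow} then gives $|\bth s-\Phi(\bth s)|^2\le C(q^s+\eta\log\frac1{\eta\delta})$ for all $s\le T/h$. For fixed $\alpha$, this is the companion result of \citet[Theorem 3.3]{gu2023}. They also state how its constants depend on $\alpha$. We do not track that dependence, and Theorem~\ref{thm:main} does not use it.
\end{remark}

\end{document}
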